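\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{mathrsfs}
\usepackage{enumerate}

\title{On the Existence of Approximate Equilibria in Games with $k$-wise Independent Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\ve}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}_+}
\newcommand{\Zb}{\overline{\mathbb{Z}}_+}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\gap}{gap}
\newcommand{\head}[1]{\par\vspace{12pt}\noindent{\bf #1}.}

\begin{document}
\maketitle

\begin{abstract}
We study $n$-player Bayesian games with compact metric action sets and payoffs in $[0,1]$ that are continuous in the actions. Absolute continuity of information is assumed only for groups of $k$ players. We show that an ex ante $\ve$-Nash equilibrium exists for every $\ve>1-k/n$, and that it can be taken pure, with finite range, if the prior is also weakly conditionally atomless. This bound is optimal up to an additive $O((\log n)/n)$, even if the action sets are finite, the prior is conditionally atomless, any $k$ signals are independent, and mixed strategies are allowed. For $k=n-1$, the worst-case error is of exact order $1/n$. In particular, a three-player game with finite action sets and pairwise independent signals can fail to have approximate equilibria.

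\vspace{12pt}
\noindent
{\bf JEL codes}: C62, C65, C72.

\vspace{12pt}
\noindent
{\bf Keywords}: Bayesian game, approximate equilibrium, $k$-wise independence, absolute continuity, conditionally atomless.
\end{abstract}

\section{Introduction}
The usual route to a pure approximate equilibrium of a Bayesian game has two stages. First, a mixed equilibrium is obtained from the theorems of Milgrom and Weber (1985) or Balder (1988). They require the common prior to be absolutely continuous with respect to the product of its marginals. Second, this equilibrium is purified, which requires some atomlessness of the prior. Hosoya and Yu (2021), extending Aumann et al. (1983), followed this route for compact metric action sets. Their Theorem 4 provides a pure $\ve$-Nash equilibrium with finite range for every $\ve>0$.

The two hypotheses of that theorem are of different kinds. Atomlessness has to be checked only for {\bf pairs} of players, as their Theorem 3 shows. Absolute continuity is imposed on all $n$ signals at once. It is natural to ask whether this second hypothesis can also be checked on pairs, or at least on groups of some size $k<n$.

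The hypothesis cannot simply be deleted, because Simon and Tomkowicz (2018) found a game with no $\ve$-Nash equilibrium for small $\ve$. In their game, however, the signal of one player confines the signal of another to two possible values. Their example therefore does not bear on our question.

This paper answers the question quantitatively. Let payoffs lie in $[0,1]$. If absolute continuity holds for every group of $k$ players, then an $\ve$-Nash equilibrium exists for every $\ve>1-k/n$. Under the pairwise atomlessness condition, it can be chosen pure and of finite range (Theorem 1). For $k=n$, this is the theorem of Hosoya and Yu for bounded payoffs.

Our main work is to show that little more can be said. We construct games with finite action sets in which any $k$ signals are {\bf independent}, the prior is conditionally atomless, and every mixed strategy profile leaves some player a gain of more than
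\[1-\frac{k}{n}-\frac{1000\log_2n}{n}\]
from a deviation (Theorem 2). For example, in a game with many players, any half of the signals may be independent, and yet someone can always gain almost half of the payoff range. A second construction covers every $n\ge 2$: any $n-1$ signals are independent, and someone can always gain more than $c/n$, where $c>0$ is an absolute constant (Theorem 3). Hence the absolute continuity hypothesis cannot be replaced by its restriction to proper subgroups of players, even if it is strengthened there to independence.

The paper is organized as follows. Subsections 2.1 and 2.2 describe the games and the conditions on the prior. Subsection 2.3 states a lemma that converts certain games on the integers into Bayesian games. The results are in Section 3. Section 4 compares them with earlier work and credits the ideas that we borrow. Section 5 concludes, and Section 6 contains the proofs.

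\section{The Model}

\subsection{Basic Notation}
We use the model of Hosoya and Yu (2021). A {\bf game} is a tuple
\[G=(N,(K_i)_{i\in N},(\Omega,\mu),u),\]
where $N=\{1,...,n\}$ with $n\ge 2$, and each action set $K_i$ is a compact metric space. The {\bf prior} $\mu$ is a probability on $\Omega=\prod_iX_i$, and player $i$ observes the signal $x_i\in X_i$. Each $X_i$ is isomorphic to $[0,1]$ with a $\sigma$-algebra that contains the Borel sets; any uncountable Polish space qualifies. The payoff function $u:\prod_iK_i\times\Omega\to\mathbb{R}^n$ is bounded, continuous in the actions, and measurable in the signals. The game is {\bf normalized} if each $u_i$ takes values in $[0,1]$.

A {\bf mixed strategy} of player $i$ is a transition probability $f_i$ from $X_i$ to $K_i$, and a {\bf pure strategy} is a measurable map from $X_i$ to $K_i$. We write $U_i(f)$ for the ex ante expected payoff of player $i$ under the profile $f$. Define
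\[\reg(f)=\max_{i\in N}\sup_{g_i}\big[U_i(g_i,f_{-i})-U_i(f)\big],\qquad \gap(G)=\inf_f\reg(f),\]
where $g_i$ and $f$ range over mixed strategies and mixed profiles. The profile $f$ is an {\bf $\ve$-Nash equilibrium} if $\reg(f)\le\ve$. Thus no such equilibrium, pure or mixed, exists for $\ve<\gap(G)$.

\subsection{Conditions on the Prior}
For $I\subset N$, let $\mu_I$ be the marginal of $\mu$ on $\prod_{i\in I}X_i$, and write $\mu_i$ for $\mu_{\{i\}}$. Let $1\le k\le n$. We call $\mu$ {\bf $k$-wise absolutely continuous} if $\mu_I$ is absolutely continuous with respect to $\bigotimes_{i\in I}\mu_i$ whenever $|I|=k$. We call it {\bf $k$-wise independent} if these two measures are equal whenever $|I|=k$. Both conditions are vacuous for $k=1$ and become stronger as $k$ grows.

The prior is {\bf conditionally atomless} if, for every $i$, the conditional law of $x_i$ given $x_{-i}$ is almost surely atomless. It is {\bf weakly conditionally atomless} if, for all $i\neq j$, the same is true of the conditional law of $x_i$ given $x_j$. The former condition implies the latter. We use the following part of Theorem 3 of Hosoya and Yu (2021).

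\head{Purification Theorem} Suppose that $\mu$ is weakly conditionally atomless and $f$ is a $0$-Nash equilibrium. Then, for every $\delta>0$, there is a pure $\delta$-Nash equilibrium $f'$ such that $|U_i(f')-U_i(f)|<\delta$ for all $i$.

\vspace{12pt}
All our examples belong to one narrow class. A normalized game is called a {\bf coin-tossing game} if
\begin{enumerate}[1)]
\item each $K_i$ is finite;
\item each $X_i$ is a countably infinite product of copies of $\{-1,1\}$, and $\mu_i$ is the fair coin-tossing measure;
\item $u$ depends on only finitely many coordinates of the signals;
\item $\mu$ is conditionally atomless.
\end{enumerate}

\subsection{Integer Games}
Let $\Z=\{0,1,2,...\}$ and $\Zb=\Z\cup\{\infty\}$. An {\bf integer game} $\Gamma$ is a game without signals of the following form. A finite set $S$ of {\bf slots} is partitioned into nonempty sets $S_1,...,S_n$. Player $i$ owns the slots in $S_i$ and writes an element of $\Zb$ in each of them. This produces $a\in\Zb^S$, and player $i$ receives $w_i(a)$. A mixed strategy $p_i$ is a probability on the countable set $\Zb^{S_i}$. We write $W_i(p)$ for the expected payoff, and define $\reg(p)$ and $\gap(\Gamma)$ as above.

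A {\bf test} is a set of the form
\[\{a\in\Zb^S\mid (a_s)_{s\in J}\in B\},\]
where $\emptyset\neq J\subset S$, $B\subset\Z^J$, and any two distinct elements of $B$ differ in every coordinate. The test is {\bf $k$-admissible} if either
\begin{enumerate}[1)]
\item $|J|=1$ and $|B|\le 1$, or
\item $J$ contains slots of at least $k+1$ players.
\end{enumerate}
For instance, we may ask whether one slot contains $7$, or whether slots of $k+1$ different players contain the same integer. The question of which of two slots contains the larger integer is not a test. The game $\Gamma$ is {\bf $k$-admissible} if its payoffs are functions of the indicators of finitely many $k$-admissible tests.

The next lemma is the source of both of our examples.

\head{Lemma 1} Let $1\le k<n$ and $\delta>0$, and let $\Gamma$ be a $k$-admissible integer game with $n$ players and payoffs in $[0,1]$. Then there is an $n$-player coin-tossing game $G$ with a $k$-wise independent prior such that $\gap(G)\ge\gap(\Gamma)-\delta$.

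\section{Results}

\subsection{First Result: the Existence of an Approximate Equilibrium}

\head{Theorem 1} Suppose that the game is normalized and $\mu$ is $k$-wise absolutely continuous, where $1\le k\le n$. Then, for every $\ve>1-k/n$, there is an $\ve$-Nash equilibrium. If $\mu$ is also weakly conditionally atomless, then there is one in which every player uses a pure strategy with finite range.

\subsection{Second Result: Lower Bounds}
The number $1-k/n$ in Theorem 1 is correct up to an error that tends to zero as $n\to\infty$, uniformly in $k$.

\head{Theorem 2} For all $1\le k<n$, there is an $n$-player coin-tossing game $G$ with a $k$-wise independent prior such that
\[\gap(G)>1-\frac{k}{n}-\frac{1000\log_2n}{n}.\]

\vspace{12pt}
This bound is informative only when $n-k>1000\log_2n$. The next theorem shows that existence fails in all the remaining cases with $k<n$ as well.

\head{Theorem 3} For every $n\ge 2$, there is an $n$-player coin-tossing game $G$ with an $(n-1)$-wise independent prior such that $\gap(G)>10^{-19}/n$.

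\vspace{12pt}
We have not tried to optimize the constants. Let $e(n,k)$ be the supremum of $\gap(G)$ over all normalized $n$-player games with $k$-wise absolutely continuous priors. Theorems 1--3 immediately give the following summary.

\head{Corollary} For all $1\le k<n$,
\[\max\left\{1-\frac{k}{n}-\frac{1000\log_2n}{n},\ \frac{10^{-19}}{n}\right\}\le e(n,k)\le 1-\frac{k}{n}.\]
In particular, $e(n,n-1)$ is of order $1/n$, and $e(n,k)/(1-k/n)\to 1$ whenever $(n-k)/\log n\to\infty$. The same bounds hold if we consider only weakly conditionally atomless priors and define the gap using only pure profiles with finite range.

\section{Discussion}
Simon (2003) gave a Bayesian game with no measurable equilibrium. Hellman (2014) gave one with no measurable approximate equilibrium in the interim sense, where every type must nearly optimize. The ex ante notion used here is easier to satisfy, and Hellman's game does have ex ante approximate equilibria. The closest predecessor of Theorems 2 and 3 is the three-player game of Simon and Tomkowicz (2018), which has none. A two-player example is also known; see the introduction of Jacobovic et al. (2024), who prove existence under nested information. Thus the nonexistence in Theorem 3 is not new for $n=2$, where the independence condition is empty. Our contribution is nonexistence under $k$-wise independence with $k\ge 2$, together with nearly matching bounds on the error. The robustness of Bayesian models to $k$-wise independence has also been studied in auction design, for example by Gravin and Wang (2024).

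For $k=1$, the bound $1-1/n$ of Theorem 1 is familiar from the small-support constructions of H\'emon et al. (2008) and Briest et al. (2008). For general $k$, our proof lets each player coarsen his signal to a randomly chosen level. Absolute continuity ensures that a player loses almost nothing when his level is among the $k$ finest, which happens with probability close to $k/n$.

Lemma 1 adapts two known tools. The first is the noisy parity test of H\aa stad (2001), together with his reading of squared Fourier coefficients as probabilities. A player ``writes the integer $c$'' by reporting the $c$-th coin of a sequence. A slight bias in a parity that involves $k+1$ players is invisible to any $k$ of them, but it lets the payoffs compare the integers they write. The second tool is a finite de Finetti theorem proved by the chain rule for relative entropy, as in Brand\~ao and Harrow (2017) and Berta et al. (2023). We include a proof of the version we need, in which each answer may depend on all the inputs.

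Without admissibility, it is easy to find an integer game with no approximate equilibrium: reward whoever names the largest integer. An admissible game cannot make this comparison. Our games instead push a concentrated population upward, push a less concentrated one downward, and send a scattered one to zero. This pattern is borrowed from the hard Brouwer maps of Hirsch et al. (1989); see also Lin and Sternfeld (1985) on Lipschitz maps without approximate fixed points. In Theorem 2, the pattern is repeated in a sequence of elimination rounds, which turns a small incentive into an almost optimal one. Amplification for approximate equilibria is also studied for finite games in complexity theory; see Deng et al. (2026).

Finally, our priors are conditionally atomless, so Theorem 2 of Hosoya and Yu (2021) approximately purifies every mixed strategy in our examples. Of the two stages described in the introduction, only the first fails.

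\section{Conclusion}
For normalized games in which absolute continuity holds for groups of $k$ players, the best general guarantee for an ex ante approximate equilibrium is $1-k/n$, up to $O((\log n)/n)$. It is positive for every $k<n$. Neither statement changes if we assume $k$-wise independence, finite action sets, and a conditionally atomless prior.

We have not determined $e(n,k)$ exactly, and we do not know whether the factor $\log n$ in the error term can be removed. The action sets in our examples are finite but very large. The corresponding bounds for a fixed number of actions are also left open.

\section{Proofs}

\subsection{Proof of Lemma 1}
Let $Y=\{-1,1\}^{\Z}$, and let $\lambda$ be the fair coin-tossing measure on $Y$. We call elements of $Y$ {\bf inputs}. A {\bf response rule} with values in a finite set $A$ is a transition probability $\theta$ from $Y$ to $A$, and $\lambda\otimes\theta$ is the resulting law on $Y\times A$. We write $\|P-Q\|=\sup_E|P(E)-Q(E)|$. We first prove an auxiliary result.

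\head{Lemma 2} Fix a finite set $A$, an integer $R\ge 1$, and $\gamma>0$. The following holds for all sufficiently large $T$. Suppose that $z_t=(y_t,\alpha_t)$, $1\le t\le T$, is an exchangeable sequence in $Y\times A$, and that $y_1,...,y_T$ are independent with law $\lambda$. Then there is a random response rule $\theta$ such that
\[\big\|\mbox{law}(z_1,...,z_R)-\E[(\lambda\otimes\theta)^{\otimes R}]\big\|\le\gamma.\]

\head{Proof} We write $D$ for relative entropy and $I$ for mutual information, and put $H=\ln|A|$. Let $\nu$ be the product of $\lambda$ and the uniform law on $A$. Define
\[D_m=D(\mbox{law}(z_1,...,z_m)\,\|\,\nu^{\otimes m}),\qquad d_m=D_{m+1}-D_m,\]
with $D_0=0$. The density in question is at most $|A|^m$, so $D_m\le mH$. By the chain rule and exchangeability, $d_m\ge 0$ and
\[d_{m+j}-d_m=I(z_{m+j+1};z_{m+1},...,z_{m+j}\mid z_1,...,z_m)\ge 0.\]
Since the $d_m$ are nondecreasing and $\sum_{m<T}d_m\le TH$, we have $d_m\le 2H$ for $m\le T/2$.

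Fix an integer $M\ge 1$ and let $T\ge 2MR$. Some $m\in\{0,R,...,(M-1)R\}$ satisfies $d_{m+R}-d_m\le 2H/M$. Put $\xi=(z_1,...,z_m)$, and let $P_\xi$ be the conditional law of $z_{m+1}$ given $\xi$. Then
\[\E\,D\big(\mbox{law}(z_{m+1},...,z_{m+R}\mid\xi)\,\|\,P_\xi^{\otimes R}\big)=\sum_{j=0}^{R-1}(d_{m+j}-d_m)\le\frac{2RH}{M}.\]

Disintegrate $P_\xi=\lambda_\xi\otimes\theta_\xi$, where $\theta_\xi(y)$ is the conditional law of $\alpha_{m+1}$ given $\xi$ and $y_{m+1}=y$. Because the $y_t$ are independent,
\begin{align*}
(T-m)\,\E\,D(\lambda_\xi\|\lambda)&=\sum_{t>m}I(y_t;\xi)\le I(y_{m+1},...,y_T;\xi)\\
&=I(y_{m+1},...,y_T;\alpha_1,...,\alpha_m\mid y_1,...,y_m)\le mH.
\end{align*}
Also, $\|P_\xi^{\otimes R}-(\lambda\otimes\theta_\xi)^{\otimes R}\|\le R\|\lambda_\xi-\lambda\|$. By exchangeability and the inequalities of Pinsker and Jensen, the distance in the lemma, with $\theta=\theta_\xi$, is at most
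\[\sqrt{RH/M}+R\sqrt{MRH/T}.\]
It remains to choose first $M$ and then $T$ large. $\blacksquare$

\vspace{12pt}
We now prove Lemma 1 in four steps. Put $\gamma=\delta/(2n+4)$. In this subsection, every test is $k$-admissible.

\head{Step 1} There are tests $E_1,...,E_d$ and polynomials $\Phi_1,...,\Phi_n$ such that
\[\int w_i\,d\pi=\Phi_i(\pi(E_1),...,\pi(E_d))\]
for every product probability $\pi=\bigotimes_{s\in S}\pi_s$ on $\Zb^S$.

\head{Proof of Step 1} Each $w_i$ is a linear combination of a constant and indicators of finite intersections of tests. Consider two tests whose slot sets $J$ and $J'$ overlap. On their intersection, any one coordinate in $J\cup J'$ determines all the others. Hence the intersection is a test with slot set $J\cup J'$, and it is again $k$-admissible. By merging repeatedly, we can write each finite intersection as an intersection of tests with disjoint slot sets. Such tests are independent under $\pi$. $\blacksquare$

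\vspace{12pt}
Let $A_i=\{-1,1\}^{S_i}$, and let $\theta=(\theta_1,...,\theta_n)$, where $\theta_i$ is a response rule with values in $A_i$. For $s\in S_i$, let $\varphi_s(y)\in[-1,1]$ be the mean of the $s$-th coordinate under $\theta_i(y)$. For finite $F\subset\Z$, put
\[\hat\varphi_s(F)=\int\varphi_s(y)\prod_{c\in F}y(c)\,d\lambda.\]
By Parseval's identity, $\sum_F\hat\varphi_s(F)^2\le 1$. We can therefore define a probability $\pi_s^\theta$ on $\Zb$ by
\[\pi_s^\theta(c)=\hat\varphi_s(\{c\})^2\qquad(c\in\Z),\]
with the remaining mass at $\infty$. It depends only on the rule of the owner of $s$. Let $\pi^\theta=\bigotimes_s\pi_s^\theta$.

An {\bf experiment} is a finite family of random inputs, each addressed to a specified player, such that all the inputs addressed to any $k$ players are independent with law $\lambda$. Under $\theta$, each input is answered according to the rule of its addressee, independently given the inputs. We write $\E_\theta$ for the corresponding expectation. Finitely many experiments, run independently, form an experiment.

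\head{Step 2} For every test $E$ and $\tau\in(0,1)$, there are an experiment and a bounded measurable function $Z$ of its inputs and answers such that $|\E_\theta Z-\pi^\theta(E)|\le\tau$ for all $\theta$.

\head{Proof of Step 2} If $E$ is empty, take $Z=0$. If $E=\{a_s=c\}$, send two independent inputs $y,y'$ to the owner of $s$, and let $\alpha,\alpha'$ be the answers. Then $Z=\alpha_sy(c)\alpha_s'y'(c)$ has mean $\hat\varphi_s(\{c\})^2$.

Now let $E$ be given by $(J,B)$, where $J$ has at least $k+1$ owners. For each $s\in J$, send two inputs $y^{s,1},y^{s,2}$ to the owner of $s$. To each $b\in B$ associate the block of the $2|J|$ coordinates $y^{s,1}(b_s),y^{s,2}(b_s)$, $s\in J$. By the definition of a test, these blocks are disjoint. Let each block have density
\[1+\tau\prod_{s\in J}y^{s,1}(b_s)y^{s,2}(b_s)\]
with respect to the uniform law. Let the remaining coordinates be fair, and let all blocks and remaining coordinates be independent. Every proper subset of a block is uniformly distributed, and any $k$ players miss some coordinate of every block. Thus this is an experiment.

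Let $Z_\tau$ be the product, over $s\in J$, of the $s$-th coordinates of the answers to $y^{s,1}$ and $y^{s,2}$. A product of distinct input coordinates has mean $\tau^\ell$ if these coordinates form a union of $\ell$ blocks, and mean $0$ otherwise. Hence
\begin{align*}
\E_\theta Z_\tau&=\E\prod_{s\in J}\varphi_s(y^{s,1})\varphi_s(y^{s,2})\\
&=\sum_{F\subset B,\ F\ \mathrm{finite}}\tau^{|F|}\prod_{s\in J}\hat\varphi_s(F_s)^2,
\end{align*}
where $F_s=\{b_s\mid b\in F\}$. To justify the expansion, first replace each $\varphi_s$ by its conditional expectation given the first $m$ coordinates, and then let $m\to\infty$. The expectation converges because each input has law $\lambda$, and the sum converges monotonically.

The terms with $|F|=1$ add up to $\tau\pi^\theta(E)$. For any fixed $s$, the map $F\mapsto F_s$ is injective, so the terms with $|F|\ge 2$ add up to at most $\tau^2$. The term $F=\emptyset$ equals $\E_\theta Z_0$, where $Z_0$ comes from an independent copy of the experiment with $\tau$ replaced by $0$. Thus $Z=(Z_\tau-Z_0)/\tau$ works. $\blacksquare$

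\head{Step 3} There are an experiment in which each player receives the same number $R\ge 1$ of inputs, and measurable $[0,1]$-valued functions $\zeta_1,...,\zeta_n$ of its inputs and answers, such that
\begin{equation}\label{eq:ideal}
\left|\E_\theta\zeta_i-\int w_i\,d\pi^\theta\right|\le\gamma\quad\mbox{for all $i$ and $\theta$}.
\end{equation}

\head{Proof of Step 3} For each $E_\ell$, repeat the experiment of Step 2 independently, take the sample mean of $Z$, and truncate it to $[0,1]$. If $\tau$ is small and the number of repetitions is then large, this estimates $\pi^\theta(E_\ell)$ with arbitrarily small mean absolute error, uniformly in $\theta$. Substitute the estimates into $\Phi_i$, and truncate to $[0,1]$ to obtain $\zeta_i$. Since $\Phi_i$ is Lipschitz on $[0,1]^d$, we obtain (\ref{eq:ideal}). Finally, add independent unused inputs to equalize their numbers. $\blacksquare$

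\head{Step 4} The conclusion of Lemma 1 holds.

\head{Proof of Step 4} Choose $T>R$ so that Lemma 2 applies to every $A_i$. Nature draws the inputs of Step 3, which we call genuine. For each player $i$, it adds $T-R$ independent decoys with law $\lambda$, and arranges the $T$ inputs in an independent, uniformly random order. The resulting list is the signal $x_i\in X_i=Y^T$. An action is a list of $T$ answers, so $K_i=A_i^T$.

For an action profile $a$, evaluate $\zeta_i$ at the genuine inputs and the answers that $a$ assigns to them. Let $u_i(a,x)$ be the conditional expectation of this number given the signals $x$. Actions depend on nature's draw only through the signals, so $U_i(f)$ is the expectation of $\zeta_i$ under $f$.

The prior is $k$-wise independent by the definition of an experiment. Given $x_{-i}$, a fixed decoy of player $i$ has the atomless law $\lambda$, and it is always one of the $T$ components of $x_i$. Hence the conditional law of $x_i$ has no atom, and the prior is conditionally atomless.

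Fix a mixed profile $f$. The signal and action of player $i$ are independent of his random ordering. Thus his input--answer pairs, listed in their original order, form an exchangeable sequence. Lemma 2 provides a random response rule $\theta_i$, and we take $\theta_1,...,\theta_n$ independent. Define a mixed profile $p$ of $\Gamma$ by
\[p_i=\E\Big[\bigotimes_{s\in S_i}\pi_s^\theta\Big].\]

Given all genuine inputs, the answers of different players to them are independent. The answers of player $i$ have a law $Q_i(y_1,...,y_R)$ that depends only on his own genuine inputs. The two laws in Lemma 2 have the same input marginal, so
\[\int\Big\|Q_i(y_1,...,y_R)-\E\Big[\bigotimes_{t=1}^R\theta_i(y_t)\Big]\Big\|\,d\lambda^{\otimes R}\le\gamma.\]
Replace the kernels $Q_i$ by these mixtures, one player at a time, and then use (\ref{eq:ideal}). This gives
\[|U_i(f)-W_i(p)|\le(n+1)\gamma.\]

Next, take any action $a^i=(a_s)_{s\in S_i}$ of $\Gamma$. Consider the deterministic rule that answers $y$ with $\alpha_s=y(a_s)$ if $a_s<\infty$, and with $\alpha_s=1$ otherwise. For this rule, $\pi_s^\theta$ is the point mass at $a_s$. Let $g_i$ apply the rule to each of the $T$ inputs. The kernel $Q_i$ of $g_i$ is exactly the $R$-fold product of this rule. Replacing the other players' kernels as before, we obtain
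\[|U_i(g_i,f_{-i})-W_i(a^i,p_{-i})|\le(n+1)\gamma.\]
Therefore $\reg(f)\ge\reg(p)-2(n+1)\gamma\ge\gap(\Gamma)-2(n+1)\gamma$.

Finally, replace each $u_i(a,\cdot)$ by its conditional expectation given a large finite set of coordinates of $x$. Since there are finitely many $a$, martingale convergence lets us do this while changing every expected payoff by at most $\gamma$. The result is a coin-tossing game whose gap is at least $\gap(\Gamma)-(2n+4)\gamma=\gap(\Gamma)-\delta$. $\blacksquare$

\subsection{Proof of Theorem 1}
Fix $\delta\in(0,1)$. We proceed in four steps.

\head{Step 1} It suffices to treat finite action sets.

\head{Proof of Step 1} Let $\omega_\eta(x)$ be the supremum of $|u_i(a,x)-u_i(a',x)|$ over all $i$ and all $a,a'$ whose corresponding coordinates are at distance less than $\eta$. This function is measurable, is bounded by $1$, and tends to $0$ pointwise as $\eta\to 0$. Choose $\eta$ with $\int\omega_\eta\,d\mu\le\delta$. Choose finite sets $K_i'\subset K_i$ and Borel maps $K_i\to K_i'$ that move each point by less than $\eta$. Composing a deviation with such a map changes its payoff by at most $\delta$. Thus an $\ve$-Nash equilibrium of the game restricted to the sets $K_i'$ is an $(\ve+\delta)$-Nash equilibrium of the original game, and $\delta$ is arbitrary. $\blacksquare$

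\vspace{12pt}
From now on, each $K_i$ is finite. For a finite measurable partition $\mathscr{P}$ of $X_i$, let $\E[g_i|\mathscr{P}]$ be the strategy obtained by averaging $g_i$ over each cell with respect to $\mu_i$. On null cells, it plays a fixed action.

\head{Step 2} Let $\mathscr{P}_1,...,\mathscr{P}_n$ be finite measurable partitions of $X_1,...,X_n$. Each $\mathscr{P}_i$ has a finite measurable refinement $\mathscr{P}_i'$ such that
\[|U_i(g)-U_i(\E[g_i|\mathscr{P}_i'],g_{-i})|\le\delta\]
for every profile $g$ in which $g_j$ is $\mathscr{P}_j$-measurable for all but at most $k-1$ of the players $j\neq i$.

\head{Proof of Step 2} There is a set $I$ of $k$ players that contains $i$ and the exceptional players. For $j\notin I$, the strategy $g_j$ is a convex combination of $\mathscr{P}_j$-measurable pure strategies. Since $U_i$ is affine in each strategy, we may assume that the players outside $I$ use a profile $h$ of such pure strategies. There are only finitely many pairs $(I,h)$.

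Fix one pair. For $a\in\prod_{j\in I}K_j$, the measure
\[C\mapsto\int 1_C(x_I)\,u_i(a,h(x),x)\,d\mu\]
is dominated by $\mu_I$. It therefore has a density $v_a$ with respect to $\bigotimes_{j\in I}\mu_j$, and
\[U_i(g_I,h)=\sum_a\int v_a(x_I)\prod_{j\in I}g_j(a_j|x_j)\,d\bigotimes_{j\in I}\mu_j.\]
Choose finite linear combinations $v_a'$ of indicators of measurable rectangles such that $\sum_a\|v_a-v_a'\|_{L^1}\le\delta$. Let $\mathscr{P}_i'$ be generated by $\mathscr{P}_i$ and the $i$-th sides of all these rectangles, for all pairs $(I,h)$.

With $v_a'$ in place of $v_a$, the last sum is unchanged when $g_i$ is replaced by $\E[g_i|\mathscr{P}_i']$. The product in the integrand changes by at most $1$ at each point. Hence the original sum changes by at most $\delta$. $\blacksquare$

\head{Step 3} There is a mixed profile $f$ with $\reg(f)\le 1-k/n+3\delta$.

\head{Proof of Step 3} Choose an integer $M\ge n^2/\delta$. Start from the trivial partitions $\mathscr{P}_i^0$, and apply Step 2 repeatedly to obtain $\mathscr{P}_i^1,...,\mathscr{P}_i^{M+1}$. Write $g_i^\ell=\E[g_i|\mathscr{P}_i^\ell]$. The $\mathscr{P}_i^{M+1}$-measurable strategies form a polytope $\Sigma_i$. To $g\in\prod_i\Sigma_i$ associate the profile $f$ given by
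\[f_j=\frac{1}{M}\sum_{\ell=1}^Mg_j^\ell.\]
It depends continuously on $g$. By Kakutani's fixed point theorem, we can choose $g$ so that each $g_i$ maximizes $U_i(\cdot,f_{-i})$ on $\Sigma_i$. Each $f_j$ is $\mathscr{P}_j^M$-measurable. Thus, for every mixed strategy $h_i$, Step 2 gives
\[U_i(h_i,f_{-i})\le U_i(h_i^{M+1},f_{-i})+\delta\le U_i(g_i,f_{-i})+\delta.\]

Let $\ell_1,...,\ell_n$ be independent and uniform on $\{1,...,M\}$. Then
\[U_i(g_i,f_{-i})-U_i(f)=\E\Big[U_i\big(g_i,(g_j^{\ell_j})_{j\neq i}\big)-U_i\big(g_i^{\ell_i},(g_j^{\ell_j})_{j\neq i}\big)\Big].\]
The expression in brackets is at most $1$. If $\ell_j<\ell_i$, then $g_j^{\ell_j}$ is $\mathscr{P}_j^{\ell_i-1}$-measurable. By Step 2, the expression is therefore at most $\delta$ unless at least $k$ players $j\neq i$ have $\ell_j\ge\ell_i$. Given that the levels are distinct, this last event has probability $1-k/n$. The levels fail to be distinct with probability at most $n^2/M\le\delta$. Hence the expectation is at most $1-k/n+2\delta$. $\blacksquare$

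\head{Step 4} If $\mu$ is weakly conditionally atomless, then for every mixed profile $f$ there is a pure profile $f'$ with $\reg(f')\le\reg(f)+3\delta$.

\head{Proof of Step 4} The Purification Theorem concerns exact equilibria, so we modify the payoffs. Let $v_i(a_i,x_i)\in[0,1]$ be the conditional expected payoff of $a_i$ against $f_{-i}$, given $x_i$. Put $V_i(h_i)=U_i(h_i,f_{-i})$. With indices taken modulo $n$, define
\[\tilde u_i(a,x)=u_i(a,x)-v_i(a_i,x_i)+\delta^{-1}v_{i+1}(a_{i+1},x_{i+1}).\]
The corresponding expected payoff is
\[\tilde U_i(h)=U_i(h)-V_i(h_i)+\delta^{-1}V_{i+1}(h_{i+1}).\]
Against $f_{-i}$, it does not depend on $h_i$. Thus $f$ is an exact equilibrium of the modified game. Let $f'$ be the pure profile given by the Purification Theorem.

We have $|\tilde U_i(f')-\tilde U_i(f)|<\delta$, $U_i(f)=V_i(f_i)$, and $|U_i(f')-V_i(f_i')|\le 1$. Hence, for every $i$,
\[|V_{i+1}(f_{i+1}')-V_{i+1}(f_{i+1})|\le\delta(1+\delta)\le 2\delta.\]
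Since $f'$ is a $\delta$-Nash equilibrium of the modified game,
\[U_i(h_i,f_{-i}')-U_i(f')\le\delta+V_i(h_i)-V_i(f_i')\le 3\delta+\reg(f)\]
for every $h_i$. $\blacksquare$

\vspace{12pt}
Since $\delta$ is arbitrary, Steps 1, 3, and 4 prove Theorem 1. $\blacksquare$

\subsection{Proof of Theorem 2}
Put $r=\lceil 2\log_2n\rceil+4$ and $\gamma=14\cdot 2^{-r}$. Then
\begin{equation}\label{eq:const}
n\gamma<\frac{1}{n},\qquad 140r+1\le 981\log_2n.
\end{equation}
If $n\le k+140r$, then the bound in the theorem is negative, and a game with independent signals and zero payoffs suffices. Assume that $n>k+140r$.

We first describe a game played in rounds. Initially, all players are survivors. As long as the number $m$ of survivors exceeds $k+140r$, a round is played in which each survivor $j$ makes a report $b_j\in\Zb$.

An integer $c\in\Z$ is {\bf central} if at most $33r$ reports lie outside $\{c-1,c,c+1\}$. Since $m>66r$, any two central integers differ by at most $2$. A report is {\bf stray} if it is not a central integer. The first applicable rule in the following list is used.
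\begin{description}
\item{(E1)} If there are nonzero stray reports, the players who made them are eliminated.
\item{(E2)} If $0$ is not central and more than $5r$ reports equal $0$, the players with the largest report are eliminated.
\item{(E3)} The players with the smallest report are eliminated.
\end{description}
An {\bf announcement} follows. It lists $\min\{b_j,5\}$ for every participant $j$ in the round. For each central integer $c$, it also lists the residue of $c$ modulo $3$, the participants $j$ with $|b_j-c|\le 3$, and their differences $b_j-c$.

The announcement shows which reports are zero, which are central, and how the central reports are ordered. It therefore determines who is eliminated. At least one player is eliminated in each round. When play stops, the survivors receive $1$ and the others receive $0$.

A history is a sequence of announcements, and there are finitely many histories. Let $\Gamma$ be the strategic form of this game. That is, each player has one slot for each history at which he must report, and he fills all his slots in advance.

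\head{Step 1} The integer game $\Gamma$ is $k$-admissible.

\head{Proof of Step 1} Fix a history at which $m$ players report. Consider a residue $\rho$ modulo $3$, a set $J$ of these players, and $\sigma\in\{-3,...,3\}^J$ with at least $m-33r$ entries in $\{-1,0,1\}$. The condition
\[\mbox{there is $c\in\Z$ with $c\equiv\rho$ and $b_j=c+\sigma_j$ for all $j\in J$}\]
is a $k$-admissible test, because $|J|\ge m-33r>k$. Any such $c$ is central, and there is at most one central integer with residue $\rho$. Hence these finitely many tests, together with the tests $\{b_j=c\}$ for $c\le 4$, determine the announcement at this history. The announcements at all histories determine the payoffs. $\blacksquare$

\vspace{12pt}
In Steps 2 and 3, we fix one round with $m>k+140r$ participants, and one participant $i$. We assume that the reports of the others are independent, and write $b$ for the vector of these reports.

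For $B\subset\Zb$, let $C(B)$ be the number of entries of $b$ in $B$, and let $\bar C(B)$ be its mean. Independence gives $\E\,2^{C(B)}\le\exp(\bar C(B))$ and $\E\,2^{-C(B)}\le\exp(-\bar C(B)/2)$. By Markov's inequality,
\begin{equation}\label{eq:count}
\tfrac12\bar C(B)-r<C(B)<2\bar C(B)+r
\end{equation}
with probability at least $1-2\cdot 2^{-r}$.

Choose a median $c_0\in\Zb$, so that both $\bar C([0,c_0])$ and $\bar C([c_0,\infty])$ are at least $(m-1)/2$. Let $V=\{c_0-1,c_0,c_0+1\}\cap\Z$, with $V=\emptyset$ if $c_0=\infty$. Put
\[H=\{c\in V\mid\bar C(\{c\})\ge 2r\}.\]
Call $b$ {\bf typical} if (\ref{eq:count}) holds for the sets $[0,c_0]$, $[c_0,\infty]$, $\{0\}$, $\Zb\setminus V$, and $\Zb\setminus H$, and also for $\{\min H\}$ and $\{\max H\}$ if $H\neq\emptyset$. There are at most seven sets, so $b$ is typical with probability at least $1-\gamma$.

For typical $b$, both $C([0,c_0])$ and $C([c_0,\infty])$ exceed $(m-1)/4-r>33r$. Hence every central integer lies in $V$, whatever $i$ reports.

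\head{Step 2} Player $i$ has a report with which he survives the round for every typical $b$.

\head{Proof of Step 2} Suppose first that $\bar C(\Zb\setminus V)\ge 12r$. Let $i$ report $0$. More than $5r$ entries of $b$ lie outside $V$, and they are stray. If (E1) applies, then $i$ survives. Otherwise, all these entries are $0$, so $0$ is not central and (E2) applies. The largest report is not $0$, since $0$ would then be central. Again, $i$ survives.

Suppose next that $\bar C(\Zb\setminus V)<12r$. Then $H\neq\emptyset$, and so $V\setminus H$ has at most two points. Thus $\bar C(\Zb\setminus H)<16r$ and $C(\Zb\setminus H)\le 33r-1$. Consequently, every $c\in\Z$ with $H\subset\{c-1,c,c+1\}$ is central, whatever $i$ reports. Put $c_-=\min H$ and $c_+=\max H$. Then $c_+-c_-\le 2$, and both numbers occur in $b$ by (\ref{eq:count}).

If $c_+\ge 2$ and $\bar C(\{0\})\ge 2r$, let $i$ report $c_+-1$. This report is central. It lies strictly between $0$ and $c_+$, both of which occur in $b$. Thus no rule eliminates $i$.

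Otherwise, let $i$ report $c_-+1$. This report is central and is not the smallest, so only (E2) could eliminate $i$. If $c_+\le 1$, then $0$ is central. If $\bar C(\{0\})<2r$, then fewer than $5r$ reports equal $0$. In both cases, (E2) does not apply. $\blacksquare$

\vspace{12pt}
Fix this report. To repeat Step 2 in later rounds, we must preserve the independence of the other players' actions.

\head{Step 3} There are finitely many product sets of vectors $b$, called boxes, with the following properties.
\begin{enumerate}[1)]
\item On each box, the announcement is constant and $i$ survives. Distinct boxes have distinct announcements.
\item If $b$ is typical and lies in no box, then $i$ survives and the game ends.
\end{enumerate}

\head{Proof of Step 3} Let $Z(b)$ be the set of central integers. Call $b$ {\bf regular} if $Z(b)\subset V$ and either $Z(b)\neq\emptyset$ or more than $33r$ entries of $b$ are $0$. For regular $b$, let $Q(b)$ consist of all $b'$ such that, for each $j$,
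\begin{itemize}
\item $\min\{b_j',5\}=\min\{b_j,5\}$, and
\item $b_j'=b_j$ whenever one of them is within distance $3$ of a point of $Z(b)$.
\end{itemize}
This is a product set containing $b$.

We claim that $Z(b')=Z(b)$ for $b'\in Q(b)$. If $c\in Z(b)$, then $c$ is central for $b'$ as well. Any integer that is central for either vector is within distance $2$ of $c$. The centrality of such an integer depends only on the reports within distance $3$ of $c$, where the vectors agree. If $Z(b)=\emptyset$, then both vectors have more than $33r$ zeros, so only $0$ or $1$ could be central. Their centrality depends only on the reports in $\{0,1,2\}$, where the vectors again agree. This proves the claim, and shows that the announcement is constant on $Q(b)$.

The elements of $V$ have distinct residues modulo $3$. Hence two regular vectors with the same announcement have the same central integers, and thus the same set $Q(b)$. Take as boxes the sets $Q(b)$ with $b$ typical and regular. Since the announcement determines who is eliminated, 1) follows from Step 2.

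If $b$ is typical but not regular, then no integer is central and at most $33r$ entries of $b$ are $0$. Rule (E1) leaves at most $33r+1$ survivors, so the game ends. By Step 2, player $i$ is one of them. $\blacksquare$

\head{Step 4} Suppose that play starts from a history with $m$ survivors, including $i$, and that the actions of the other players in $\Gamma$ are independent. Then $i$ can fill his slots at this history and its continuations so as to receive $1$ with probability at least $1-m\gamma$.

\head{Proof of Step 4} We use induction on $m$. If the game has ended, there is nothing to prove. Otherwise, let $i$ use the report of Step 2. Conditional on a box of positive probability, the actions of the others remain independent, because the box is a product set. The next history is then fixed and has at most $m-1$ survivors, including $i$. Apply the induction hypothesis to it and to the conditional laws.

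Different boxes lead to different histories, so the resulting choices concern disjoint sets of slots and can be combined. By Step 3, player $i$ receives $1$ with probability at least $(1-\gamma)(1-(m-1)\gamma)\ge 1-m\gamma$. $\blacksquare$

\vspace{12pt}
Now take any mixed profile of $\Gamma$. The payoffs always sum to at most $k+140r$, so some player has expected payoff at most $(k+140r)/n$. By Step 4, this player has a deviation worth at least $1-n\gamma$. Using (\ref{eq:const}), we obtain
\[\gap(\Gamma)\ge 1-\frac{k+140r+1}{n}\ge 1-\frac{k}{n}-\frac{981\log_2n}{n}.\]
Theorem 2 follows from Step 1 and Lemma 1 with $\delta=1/n$. $\blacksquare$

\subsection{Proof of Theorem 3}
Each player $i$ has three slots. The first contains his {\bf position} $b_i\in\Zb$. The other two are read through the map $a\mapsto\min\{a,1000\}/1000$ as two {\bf forecasts} $t_i,s_i\in\{0,0.001,...,1\}$. Let $i^*=1$ for $i\neq 1$, and let $1^*=2$. Define the event
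\[F=\{\mbox{all positions are finite, and $|b_j-b_1|\le 1$ for all $j$}\}.\]
Put $d(s)=1$ for $s\le 0.1$ and $d(s)=-1$ otherwise. The payoff of player $i$ is
\begin{align*}
w_i=&~1_F\cdot\left(1+\frac{d(s_{i^*})(b_i-b_{i^*})}{100}\right)+2\cdot 1_{\{b_i=0,\ s_{i^*}>0.2\}}\\
&~-\frac{(t_i-1_{F^c})^2+(s_i-t_{i^*})^2}{1000},
\end{align*}
where the first term is $0$ outside $F$. We call the second term the bonus.

The payoffs lie in $[-0.002,3.01]$. Each possible vector of differences $(b_j-b_1)_j$ on $F$ defines a test involving all $n$ players. Thus this integer game $\Gamma$ is $(n-1)$-admissible.

Put $\eta=10^{-8}$. Call a mixed profile {\bf well supported} if every action used with positive probability yields a payoff within $\eta$ of the supremum available to that player.

\head{Step 1} No mixed profile of $\Gamma$ is well supported.

\head{Proof of Step 1} Suppose that $p$ is well supported. An action or position is said to be used if it has positive probability under $p$. Let $q$ be the probability of $F^c$. When player $i$ takes position $c$ against $p_{-i}$, let $g_i(c)$ be the probability of $F$, and let $\psi_i(c)$ be the expected sum of the first two terms of $w_i$.

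Consider a used action $(b_i,t_i,s_i)$. Changing only $t_i$, to the grid point nearest to $1-g_i(b_i)$, gains at most $\eta$. Therefore
\[(t_i-(1-g_i(b_i)))^2\le 1000\eta+10^{-6}<0.004^2.\]
Averaging gives $|\E t_i-q|\le 0.004$ for every $i$. Changing only $s_i$ similarly gives $|s_i-\E t_{i^*}|\le 0.004$. Hence every used action satisfies
\begin{equation}\label{eq:forecast}
|s_i-q|<0.01.
\end{equation}
Changing only the position alters the last term of $w_i$ by at most $0.001$. Thus every used position $b_i$ satisfies
\begin{equation}\label{eq:position}
\psi_i(b_i)\ge\psi_i(c)-0.002\quad\mbox{for all }c\in\Zb.
\end{equation}

If $q>0.21$, then (\ref{eq:forecast}) shows that position $0$ always earns the bonus. So $\psi_i(0)\ge 2$, while $\psi_i(c)\le 1.01$ for $c\neq 0$. By (\ref{eq:position}), all used positions are $0$, and thus $q=0$. This contradiction shows that $q\le 0.21$.

It follows that $\sup_cg_i(c)\ge 0.79$. Since $\psi_i\ge 0.99g_i$, every used position $c$ that earns no bonus satisfies $1.01g_i(c)\ge 0.99\cdot 0.79-0.002$, and hence
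\begin{equation}\label{eq:gate}
g_i(c)>3/4.
\end{equation}
This applies to all nonzero used positions. Since $g_i(\infty)=0$ and $\sum_cg_i(c)\le 3$, the used positions of all players form a finite subset of $\Z$.

Suppose that $q>0.11$. By (\ref{eq:forecast}), we always have $d(s_{i^*})=-1$. Let $c$ be the largest position used by any player, and let $i$ use it. Since $q>0$, we have $c\ge 1$. No one uses a position above $c$. Thus, whenever $F$ holds with $b_i=c$, it also holds with $b_i=c-1$. By (\ref{eq:gate}),
\[\psi_i(c-1)-\psi_i(c)\ge g_i(c)/100>0.002,\]
which contradicts (\ref{eq:position}).

Finally, suppose that $q\le 0.11$. Then no bonus is paid, so (\ref{eq:gate}) holds for all used positions. Let $c$ and $c'$ be positions used by players other than player $1$, possibly by the same player. With positive probability, $b_1$ is within distance $1$ of both. Hence $|c-c'|\le 2$, and so player $1$ has a position at which $g_1=1$. By (\ref{eq:position}), each position $b_1$ that he uses satisfies $1.01g_1(b_1)\ge 0.988$. This gives $q<0.03$, and by (\ref{eq:forecast}), we always have $d(s_{i^*})=1$.

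Let $c$ now be the smallest position used by any player, and let $i$ use it. Whenever $F$ holds with $b_i=c$, it also holds with $b_i=c+1$. Therefore
\[\psi_i(c+1)-\psi_i(c)\ge g_i(c)/100>0.002,\]
which again contradicts (\ref{eq:position}). $\blacksquare$

\head{Step 2} We have $\gap(\Gamma)\ge\eta^2/(32n)$.

\head{Proof of Step 2} Suppose that $\reg(p)\le\eta^2/(32n)$. By Markov's inequality, each $p_i$ assigns probability at most $\eta/(16n)$ to actions that fall more than $\eta/2$ short of the supremum against $p_{-i}$. Condition each $p_i$ on the remaining actions. The joint law of any player's opponents changes by at most $\eta/16$ in total variation. The payoff range has length less than $4$, so the expected payoff of every action changes by at most $\eta/4$. The new profile is therefore well supported, contrary to Step 1. $\blacksquare$

\vspace{12pt}
Replace $w_i$ by $(w_i+0.002)/4$. The payoffs now lie in $[0,1]$, and the gap is at least $\eta^2/(128n)>7\cdot 10^{-19}/n$. Lemma 1, with $k=n-1$ and $\delta=10^{-19}/n$, proves Theorem 3. $\blacksquare$

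\section*{References}

\begin{description}
\item{[1]} Aumann, R. J., Katznelson, Y., Radner, R., Rosenthal, R. W., Weiss, B. Approximate Purification of Mixed Strategies. Math. Oper. Res. 8, 327-341 (1983).

\item{[2]} Balder, E. J. Generalized Equilibrium Results for Games with Incomplete Information. Math. Oper. Res. 13, 265-276 (1988).

\item{[3]} Berta, M., Gavalakis, L., Kontoyiannis, I. A Third Information-Theoretic Approach to Finite de Finetti Theorems. arXiv:2304.05360 (2023).

\item{[4]} Brand\~ao, F. G. S. L., Harrow, A. W. Quantum de Finetti Theorems under Local Measurements with Applications. Comm. Math. Phys. 353, 469-506 (2017).

\item{[5]} Briest, P., Goldberg, P. W., R\"oglin, H. Approximate Equilibria in Games with Few Players. arXiv preprint (2008).

\item{[6]} Deng, X., Li, N., Wang, Z., Zhang, J. Hardness Amplification for Approximate Nash Equilibrium with Constantly Many Players. arXiv:2610.25608 (2026).

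\item{[7]} Gravin, N., Wang, Z. On Robustness to $k$-wise Independence of Optimal Bayesian Mechanisms. arXiv:2409.08547 (2024).

\item{[8]} H\aa stad, J. Some Optimal Inapproximability Results. J. ACM 48, 798-859 (2001).

\item{[9]} Hellman, Z. A Game with No Bayesian Approximate Equilibria. J. Econ. Theory 153, 138-151 (2014).

\item{[10]} H\'emon, S., de Rougemont, M., Santha, M. Approximate Nash Equilibria for Multi-player Games. In: Algorithmic Game Theory (SAGT 2008), 267-278. Springer (2008).

\item{[11]} Hirsch, M. D., Papadimitriou, C. H., Vavasis, S. A. Exponential Lower Bounds for Finding Brouwer Fixed Points. J. Complexity 5, 379-416 (1989).

\item{[12]} Hosoya, Y., Yu, C. On the Approximate Purification of Mixed Strategies in Games with Infinite Action Sets. arXiv:2103.07736 (2021).

\item{[13]} Jacobovic, R., Levy, J. Y., Solan, E. Bayesian Games with Nested Information. arXiv:2402.14450 (2024).

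\item{[14]} Lin, P. K., Sternfeld, Y. Convex Sets with the Lipschitz Fixed Point Property Are Compact. Proc. Amer. Math. Soc. 93, 633-639 (1985).

\item{[15]} Milgrom, P. R., Weber, R. J. Distributional Strategies for Games with Incomplete Information. Math. Oper. Res. 10, 619-632 (1985).

\item{[16]} Simon, R. S. Games of Incomplete Information, Ergodic Theory, and the Measurability of Equilibria. Israel J. Math. 138, 73-92 (2003).

\item{[17]} Simon, R. S., Tomkowicz, G. A Bayesian Game without $\epsilon$-Equilibria. Israel J. Math. 227, 215-231 (2018).
\end{description}

\end{document}
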